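\documentclass[12pt,reqno,a4paper]{amsart}
\usepackage{amssymb,amsmath}
\usepackage[margin=2.6cm]{geometry}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\K}{\mathbb{K}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\Fb}{\overline{\mathbf{F}}}
\newcommand{\Gb}{\overline{\mathbf{G}}}
\newcommand{\UF}{\mathbb{U}_{\mathbf{F}}}
\newcommand{\AF}{\mathbf{A}_{\mathbf{F}}}
\newcommand{\gh}{\widehat{\gamma}_{1,\mathbb{K}}}
\newcommand{\sh}{\widehat{s}}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{o_{\mathbf{P}}}
\newcommand{\Op}{O_{\mathbf{P}}}
\newcommand{\toD}{\overset{\mathcal{D}}{\rightarrow}}
\newcommand{\toP}{\overset{\mathbf{P}}{\rightarrow}}

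\begin{document}

\begin{center}
{\Large\textbf{Kernel estimation of the tail index under strong right-truncation: sharp normality thresholds, universal kernels and minimal variance}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\noindent\textbf{Abstract}\medskip

\noindent The kernel estimator of the tail index $\gamma_1$ of randomly right-truncated data is known to be asymptotically normal when $\gamma_1$ is smaller than the tail index $\gamma_2$ of the truncating variable. We find its limit law for all $\gamma_1,\gamma_2>0$. If the first non-vanishing negative moment of the kernel has order $m$, normality at the usual rate holds exactly when $\gamma_1<(2m-1)\gamma_2$. Above this threshold the limit is the $m$-th power of a stable variable. We construct kernels of infinite order, for which the studentized estimator is asymptotically normal under every truncation law with a dominatedly varying tail. We also compute the smallest asymptotic variance of such kernel estimators and give a data-driven kernel that attains it, except at the ratios $\gamma_1/\gamma_2=3,5,\dots$, where it is approached.

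\section{\textbf{Introduction}}\label{sec1}

\noindent Let $\mathbf{X}$ and $\mathbf{Y}$ be independent positive random variables (rv's) with continuous distribution functions (df's) $\mathbf{F}$ and $\mathbf{G}$. Out of $N$ independent copies of $(\mathbf{X},\mathbf{Y})$, only those with $\mathbf{X}\le\mathbf{Y}$ are recorded. We call them $(X_i,Y_i)$, $1\le i\le n$, and put $p:=\PP(\mathbf{X}\le\mathbf{Y})$. Given $n$, the recorded pairs are independent and identically distributed. We work conditionally on $n$ and let $n\to\infty$, so that all limits hold as $N\to\infty$ too. In the standard model the tails $\Fb:=1-\mathbf{F}$ and $\Gb:=1-\mathbf{G}$ are of Pareto type:
\begin{equation}\label{RV}
\lim_{z\to\infty}\frac{\Fb(xz)}{\Fb(z)}=x^{-1/\gamma_1}\quad\text{and}\quad\lim_{z\to\infty}\frac{\Gb(xz)}{\Gb(z)}=x^{-1/\gamma_2},\qquad x>0,
\end{equation}
with $\gamma_1,\gamma_2>0$. The df $F$ of the recorded $X_i$ then has tail index
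\[
\gamma:=\gamma_1/\alpha,\qquad\text{where }\alpha:=1+\gamma_1/\gamma_2 .
\]
The aim is to estimate $\gamma_1$.

\cite{GS} combined Hill estimators of $\gamma$ and $\gamma_2$; see also \cite{BMN15}. That method rests on the regular variation of $\Gb$ and on a rate of convergence for it. A second method integrates against a product-limit estimator of $\mathbf{F}$. It was introduced by \cite{WW} and \cite{BMNa}, and developed by \cite{HNMB}, \cite{HNB} and \cite{MNB}. Its kernel version, modelled on \cite{CDM}, is due to \cite{BMNb}. To define it, let
\[
\mathbf{F}_n(x):=\prod_{i:X_i>x}\exp\Big\{-\frac1{nC_n(X_i)}\Big\},\qquad C_n(x):=\frac1n\sum_{i=1}^n\mathbf{1}(X_i\le x\le Y_i),
\]
be the estimator of \cite{W85}, let $X_{1:n}\le\dots\le X_{n:n}$ be the order statistics, and let $k=k_n$ be integers with $k\to\infty$ and $k/n\to0$. For a function $\K$ on $(0,1]$ put $\Psi(s):=s\K(s)$, $\Psi(0):=0$, and
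\begin{equation}\label{est}
\gh:=\int_1^\infty\Psi\Big(\frac{\Fb_n(xX_{n-k:n})}{\Fb_n(X_{n-k:n})}\Big)\frac{dx}{x}
=\sum_{i=1}^k\Psi(\sh_i)\log\frac{X_{n-i+1:n}}{X_{n-i:n}},
\end{equation}
where $\sh_i:=\Fb_n(X_{n-i:n})/\Fb_n(X_{n-k:n})$. This is the form in which \cite{BMNb} analyse the estimator. Their computing formula is asymptotically equivalent to it (Lemma \ref{L5}). Their kernels are non-negative and non-increasing, integrate to one and have two bounded derivatives on $(0,1)$; we call such kernels \emph{classical}. Their main theorem states that $\sqrt k(\gh-\gamma_1)$ is asymptotically normal if both $\mathbf{F}$ and $\mathbf{G}$ satisfy a second-order condition and $\gamma_1<\gamma_2$.

To our knowledge, the published normality theorems for these product-limit integrals all assume $\gamma_1<\gamma_2$, and \cite{WW} remark that for their estimator the restriction seems unavoidable. Under random censoring, \cite{NGM} remove a similar restriction with the help of power weights that damp the largest observations. Under truncation, damping turns out not to be enough: the kernels $cs^{c-1}$ have the threshold $\gamma_1=\gamma_2$, however large $c\geq1$ is.

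We show that the threshold is governed by the negative moments of the kernel. When $\gamma_1>\gamma_2$, the few largest observations shift the whole estimated tail by a random amount $\eta$ of larger order than $k^{-1/2}$. The estimator is then close to
\[
\gamma_1\int\frac{s\K(s)}{s-\eta}\,ds\approx\gamma_1\sum_{j\ge0}\eta^j\int s^{-j}\K(s)\,ds ,
\]
so each vanishing moment removes one power of $\eta$. This resembles the use of higher-order kernels in density estimation, except that a random error is cancelled here rather than a bias. One kernel can cancel all the powers at once.

Section \ref{sec2} states the results and Section \ref{sec3} illustrates them on Burr's model. The proofs, in Section \ref{sec4}, use the counting-process view of truncation of \cite{KG}. Auxiliary lemmas are collected in the Appendix.

\section{\textbf{Main results}}\label{sec2}

\noindent Write $\mathbb{U}_H(t):=\inf\{x:H(x)\ge1-1/t\}$ for a df $H$. Throughout, $\mathbf{F}$ satisfies the usual second-order condition
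\begin{equation}\label{SO}
\lim_{t\to\infty}\frac{\UF(tx)/\UF(t)-x^{\gamma_1}}{\AF(t)}=x^{\gamma_1}\frac{x^{\tau_1}-1}{\tau_1},\qquad x>0,
\end{equation}
where $\tau_1<0$, $\AF$ has ultimately constant sign and $|\AF|$ is regularly varying with index $\tau_1$. For asymptotic normality we ask of $\mathbf{G}$ only that, for some $\gamma_2>0$,
\begin{equation}\label{DV}
\inf_{x,z\ge1}x^{1/\gamma_2+\delta}\,\Gb(xz)/\Gb(z)>0\qquad\text{for every }\delta>0 .
\end{equation}
By Potter's inequalities, \eqref{RV} implies \eqref{DV}. Moreover, \eqref{DV} holds for some $\gamma_2$ if and only if $\Gb$ is dominatedly varying, that is, $\liminf_{z\to\infty}\Gb(2z)/\Gb(z)>0$. We keep the notation $\alpha=1+\gamma_1/\gamma_2$.

For $q>0$, let $\mathcal{K}_q$ be the space of real functions $\K$ on $(0,1]$ with a locally Lipschitz derivative and
\[
\|\K\|_q:=\operatorname*{ess\,sup}_{0<s\le1}\,s^{1-q}\big(|\K(s)|+s|\K'(s)|+s^2|\K''(s)|\big)<\infty .
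\]
These spaces decrease as $q$ grows. Set
\[
\mu(z):=\int_0^1s^{-z}\K(s)\,ds\quad(\operatorname{Re}z<q),\qquad h(s):=\int_s^1\frac{\K(t)}t\,dt-\K(s).
\]
A \emph{kernel} is such a function with $\mu(0)=1$. It may be signed or unbounded. A kernel is \emph{admissible} if it lies in $\mathcal{K}_q$ for some $q>\alpha/2$ and $\mu(j)=0$ for all integers $1\le j\le\alpha/2$. A kernel has \emph{order} $m\in\{1,2,\dots\}$ if it lies in $\mathcal{K}_m$, $\mu(j)=0$ for the integers $1\le j<m$, and one of the following holds:
\medskip

\begin{tabular}{ll}
$[\mathbb{O}1]$ & $s^{1-m}\K(s)\to\kappa\ne0$ as $s\downarrow0$;\\
$[\mathbb{O}2]$ & $\K\in\mathcal{K}_q$ for some $q>m$, and $\mu(m)\ne0$.
\end{tabular}
\medskip

\noindent It has \emph{infinite order} if it lies in every $\mathcal{K}_q$ and $\mu(j)=0$ for all integers $j\ge1$. Classical kernels have order one. By Taylor's formula at $0$, every kernel in $C^\infty[0,1]$ has a finite or infinite order. A kernel of order $m\le\infty$ is admissible whenever $\gamma_1<(2m-1)\gamma_2$.

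The rv $\Fb(X_1)$ has the non-decreasing density $f(t):=p^{-1}\PP(\Fb(\mathbf{Y})<t)$ on $(0,1)$. Define $a=a_n$, $r_n$ and $\eps=\eps_n$ by
\begin{equation}\label{scales}
r_n(u):=naf(au),\qquad\int_0^1r_n(u)\,du=k,\qquad\int_0^\eps r_n(u)\,du=1 .
\end{equation}
Thus $a=\Fb(\mathbb{U}_F(n/k))\to0$ and $a\eps=\Fb(\mathbb{U}_F(n))$. Finally, let
\[
A_n:=\AF(1/a),\qquad\sigma_n^2:=\gamma_1^2\int_\eps^1\frac{h^2(u)}{r_n(u)}\,du,\qquad\widehat\sigma_n^2:=\gh^{\,2}\sum_{i=1}^kh^2(\sh_i)(\sh_i-\sh_{i-1})^2 .
\]

\begin{theorem}\label{T1}
Assume \eqref{SO} and \eqref{DV}, and let $\K$ be admissible. Then
\[
\gh-\gamma_1=\sigma_nZ_n+(\mu(\tau_1)+\op(1))A_n,\qquad Z_n\toD\mathcal{N}(0,1).
\]
The sequence $k\sigma_n^2$ is bounded away from $0$ and $\infty$, and $\widehat\sigma_n/\sigma_n\toP1$. In particular, $(\gh-\gamma_1)/\widehat\sigma_n\toD\mathcal{N}(0,1)$ if $\sqrt kA_n\to0$. If \eqref{RV} holds and $\sqrt kA_n\to\lambda\in\mathbb{R}$, then
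\begin{equation}\label{var}
\sqrt k(\gh-\gamma_1)\toD\mathcal{N}(\lambda\mu(\tau_1),\sigma_\K^2),\qquad\sigma_\K^2:=\gamma\gamma_1\int_0^1h^2(s)s^{-\gamma_1/\gamma_2}ds .
\end{equation}
\end{theorem}

\begin{remark}
For $\gamma_1<\gamma_2$ there is no moment condition. We then recover the asymptotic normality in \cite{BMNb}, without the second-order condition on $\mathbf{G}$. The variance printed in the arXiv version of that paper involves a non-integrable factor $t^{-\gamma_2/\gamma_1}$ and should be replaced by \eqref{var}. For $\K\equiv1$, \eqref{var} gives $\gamma^2(1+\gamma_1/\gamma_2)(1+\gamma_1^2/\gamma_2^2)(1-\gamma_1/\gamma_2)^{-3}$, as in Corollary 3.1 of \cite{BMNa}.
\end{remark}

\begin{remark}\label{R2}
A kernel of infinite order is universal: Theorem \ref{T1} applies to it for every $\gamma_1$ and every dominatedly varying $\Gb$. For an example, take any $C^\infty$ density $\K_0$ with compact support in $(0,1)$ and put
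\[
\K_\infty(s):=\sum_{i\ge0}c_i2^i\K_0(2^is),\qquad\text{where }\sum_{i\ge0}c_ix^i=\prod_{j\ge1}\frac{1-2^{-j}x}{1-2^{-j}} .
\]
We verify this in Subsection \ref{sub5}. Cancelling infinitely many powers by a series of dilations is an idea of \cite{Seeley}.
\end{remark}

Next we describe what happens when the order of the kernel is too low. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$. For $\alpha>2$ put
\begin{equation}\label{S}
S:=\lim_{y\to\infty}S(y),\qquad S(y):=\alpha^{-1}\sum_{\Gamma_i\le y^\alpha}\Gamma_i^{1/\alpha-1}-y .
\end{equation}
This is the series representation \citep{LWZ} of the centred stable law whose L\'evy measure is carried by $(0,\infty)$ and has tail $(\alpha x)^{-\alpha/(\alpha-1)}$. Its index is $1+\gamma_2/\gamma_1\in(1,2)$.

\begin{theorem}\label{T2}
Assume \eqref{RV} and \eqref{SO}. Let $\K$ have order $m<\infty$ with $\gamma_1\ge(2m-1)\gamma_2$, and put $\beta_n:=\gamma_1\eps^m\int_\eps^1s^{-m}\K(s)\,ds$. Then
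\[
\gh-\gamma_1=E_n+(\mu(\tau_1)+\op(1))A_n,
\]
where, with $Z$ a standard normal rv:
\begin{enumerate}
\item[(i)] if $\gamma_1>(2m-1)\gamma_2$, then $E_n/\beta_n\toD S^m$;
\item[(ii)] if $\gamma_1=\gamma_2$ and $m=1$, then $E_n/\sigma_n\toD Z$ and $k\sigma_n^2\to\infty$;
\item[(iii)] if $\gamma_1=(2m-1)\gamma_2$ and $m\ge2$, then $E_n=\sigma_nZ_n+\beta_nS_n^m$, where $(Z_n,S_n)\toD(Z,S)$ with $Z$ and $S$ independent. Here $k\sigma_n^2\to\infty$ under $[\mathbb{O}1]$, and $k\sigma_n^2\to\sigma_\K^2<\infty$ under $[\mathbb{O}2]$.
\end{enumerate}
\end{theorem}

The second-order condition on $\mathbf{G}$ in \cite{BMNb} implies that $\Gb(x)\sim cx^{-1/\gamma_2}$ for some $c>0$. In that setting we obtain an exact criterion.

\begin{corollary}\label{C1}
Assume \eqref{SO}, $\Gb(x)\sim cx^{-1/\gamma_2}$ and $\sqrt kA_n\to\lambda\in\mathbb{R}$. For a kernel of order $m\le\infty$, the sequence $\sqrt k(\gh-\gamma_1)$ has a normal limit if and only if $\gamma_1<(2m-1)\gamma_2$. For a classical kernel,
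\begin{align*}
\frac{\sqrt k}{(\log k)^{3/2}}(\gh-\gamma_1)&\toD\mathcal{N}\Big(0,\frac{\gamma_1^2\K^2(0+)}{48}\Big)&&\text{if }\gamma_1=\gamma_2,\\
\frac{k^{\gamma_2/(\gamma_1+\gamma_2)}}{\log k}(\gh-\gamma_1)&\toD\gamma\K(0+)S&&\text{if }\gamma_1>\gamma_2 .
\end{align*}
\end{corollary}

It remains to choose the kernel. Let $\K_\alpha^*$ be the kernel whose transform $\mu$ is
\begin{equation}\label{mustar}
\mu_\alpha^*(z):=\frac{\alpha^2(1-z)}{(\alpha-z)^2}\prod_{2\le j<\alpha/2}\frac{(\alpha-j)(j-z)}{j(\alpha-j-z)},
\end{equation}
where $j$ runs over integers and an empty product is $1$. By partial fractions, $\K^*_\alpha$ is a linear combination of $s^{\alpha-1}$, $s^{\alpha-1}\log s$ and the $s^{\alpha-j-1}$. For $\gamma_1\le3\gamma_2$ it is simply
\begin{equation}\label{Kstar}
\K_\alpha^*(s)=\alpha^2s^{\alpha-1}\{1+(\alpha-1)\log s\}.
\end{equation}

\begin{theorem}\label{T3}
For all $\gamma_1,\gamma_2>0$, the infimum of $\sigma_\K^2$ over admissible kernels and its infimum over kernels of infinite order are both equal to
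\[
\sigma_*^2:=\gamma_1^2\alpha^2\prod_{2\le j<\alpha/2}\Big(\frac{\alpha-j}j\Big)^2 .
\]
Suppose that $\gamma_1/\gamma_2\notin\{3,5,7,\dots\}$. Then $\K_\alpha^*$ is admissible and attains the infimum. If moreover \eqref{RV} and \eqref{SO} hold, $\sqrt kA_n\to\lambda\in\mathbb{R}$ and $\widehat\alpha\toP\alpha$, then
\[
\sqrt k\big(\widehat\gamma_{1,\K^*_{\widehat\alpha}}-\gamma_1\big)\toD\mathcal{N}(\lambda\mu_\alpha^*(\tau_1),\sigma_*^2).
\]
\end{theorem}

\begin{remark}
The pilot $\widehat\alpha$ may use the same data. One choice is $\widehat\gamma_{1,\K_\infty}$ divided by the Hill estimator of the $X_i$, which is consistent for $\gamma$ \citep{Mason}. For $\gamma_1\le3\gamma_2$ we have $\sigma_*^2=\gamma_1^4/\gamma^2$. This is the variance that the Hill estimator and the relation $1/\gamma_1=1/\gamma-1/\gamma_2$ would give if $\gamma_2$ were known. The bound concerns the family \eqref{est}; we do not claim it for all estimators.
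\end{remark}

\section{\textbf{Numerical illustration}}\label{sec3}

\noindent Take the Burr tails $\Fb(x)=(1+x^{1/\delta})^{-\delta/\gamma_1}$ and $\Gb(x)=(1+x^{1/\delta})^{-\delta/\gamma_2}$ used by \cite{BMNb}. Here $p=1/\alpha$, so a kernel of order $m$ gives a normal limit at rate $\sqrt k$ exactly when the recorded proportion $p$ exceeds $1/(2m)$. Table \ref{Tab} lists asymptotic variances. They are evaluated from \eqref{var} and Theorem \ref{T3}, not simulated. The biweight kernel is $\frac{15}8(1-s^2)^2$, for which $h(s)=\frac{15}8(-\log s-\frac74+3s^2-\frac54s^4)$.

\begin{table}[h]\centering
\begin{tabular}{l|cccccccc}\hline
$p$ & 0.9&0.8&0.7&0.6&0.5&0.4&0.3&0.2\\\hline
least order needed&1&1&1&1&2&2&2&3\\
$\K\equiv1$&1.30&2.01&4.44&23.40&--&--&--&--\\
biweight&2.11&3.80&9.92&63.80&--&--&--&--\\
$\K_\alpha^*$&1.23&1.56&2.04&2.78&4.00&6.25&11.11&56.25\\\hline
\end{tabular}
\medskip
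\caption{Values of $\sigma_\K^2/\gamma_1^2$. A dash means that the rate $\sqrt k$ is lost.}\label{Tab}
\end{table}

The gain is already substantial for $\gamma_1<\gamma_2$, that is, for $p>1/2$. The comparison is at equal $k$ and concerns the variance alone. The bias factor $\mu(\tau_1)$ of \eqref{Kstar} is larger than that of $\K\equiv1$.

\section{\textbf{Proofs}}\label{sec4}

\noindent The symbols $\lesssim$ and $\asymp$ hide positive constants that do not depend on $n$ or on the running variable. We take $n$ large and freely discard events whose probability tends to zero.

\subsection{Notation and separation of the bias}
Put $T_i:=\Fb(X_i)$ and $L_i:=\Fb(Y_i)$. Let $u_1<\dots<u_n$ be the ordered values of the $T_i/a$, and let $\rho:=u_{k+1}$. Almost surely $X_{n-i+1:n}=\UF(1/(au_i))$. For $0\le u\le2$ define
\begin{gather*}
\Pi(u):=\#\{i:u_i\le u\},\qquad R(u):=a\,\#\{i:L_i<au\le T_i\},\\
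D(u):=\int_{(0,u]}\frac{d\Pi}R+\frac{\log(1-au)}a,\qquad V(u):=1-(1-au)e^{-aD(u)} .
\end{gather*}
Then $\EE\Pi(u)=\int_0^ur_n$ and $\sh_i=V(u_i)/V(\rho-)$ for $1\le i\le k$.

Given $L_i$, the rv $T_i$ is uniform on $(L_i,1)$, with hazard rate $1/(1-t)$ there. Hence $M(u):=\Pi(u)-\int_0^uR(v)(1-av)^{-1}dv$ is a martingale for the filtration $\mathcal{F}_u$ generated by all the $L_i$ and the indicators $\mathbf{1}(T_i\le av)$, $v\le u$. So is
\[
B(u):=\int_{(\eps,u]}\mathbf{1}(R\ge r_n/2)\frac{dM}R,\qquad\eps\le u\le2 .
\]
Its jump at $u$ is at most $2/r_n(u)$, and
\begin{equation}\label{bracket}
d\langle B\rangle(u)=\frac{\mathbf{1}(R(u)\ge r_n(u)/2)}{(1-au)R(u)}\,du\le\frac{4\,du}{r_n(u)} .
\end{equation}
By Lemma \ref{L2}, $D=D(\eps)+B$ on $[\eps,2]$ with probability tending to one.

Let $g(t):=\log\UF(t)-\gamma_1\log t$. Since $\tau_1<0$, \eqref{SO} implies that $g(\infty)$ is finite and $g(t)-g(\infty)\sim\AF(t)/\tau_1$ \citep[Theorem B.2.2]{dHF}. Also $\AF(tx)/\AF(t)\to x^{\tau_1}$ uniformly in $x\ge1$, and $\rho\toP1$. Therefore, uniformly in $i\le k$,
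\begin{equation}\label{logs}
\log\frac{X_{n-i+1:n}}{X_{n-k:n}}=\gamma_1\log\frac\rho{u_i}+A_n\Big\{\frac{(u_i/\rho)^{-\tau_1}-1}{\tau_1}+\op(1)\Big\}.
\end{equation}
Multiply by $\Psi(\sh_i)-\Psi(\sh_{i-1})$, add over $i\le k$ and sum by parts. The total variation of $\Psi$ is $\lesssim\|\K\|_q$, so
\[
\gh=\gamma_1I_n+A_n\Big\{\int_0^1s^{-\tau_1-1}\Psi\Big(\frac{V(\rho s)}{V(\rho-)}\Big)ds+\op(1)\Big\},\qquad
I_n:=\int_0^\rho\Psi\Big(\frac{V(u)}{V(\rho-)}\Big)\frac{du}u .
\]
By Lemma \ref{L2}, $V(\rho s)/V(\rho-)\toP s$ uniformly in $s<1$. Thus
\begin{equation}\label{bias}
\gh=\gamma_1I_n+(\mu(\tau_1)+\op(1))A_n,
\end{equation}
and the last term is $\Op(|A_n|)$ uniformly over $\|\K\|_q\le1$.

\subsection{An expansion of $I_n$}
We use an exponent $\theta>1/2$, $\theta\ne1$, and a cut-off $\zeta=\zeta_n$, chosen in one of two ways:
\begin{enumerate}
\item[(a)] $\theta>\alpha/2$ and $\zeta:=k^{-1/(2\theta)}$;
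\item[(b)] $\theta<\alpha/2$ and $\zeta:=\eps$, in which case \eqref{RV} is assumed.
\end{enumerate}
In both cases $\eps\le\zeta\to0$, by Lemma \ref{L1}. Let $D_0:=0$ if $\theta<1$ and $D_0:=D(2)$ if $\theta>1$, and put $\Delta:=D-D_0$. Lemma \ref{L3} states that
\begin{equation}\label{weighted}
D_0=\Op(\zeta),\qquad\sup_{\eps\le u\le2}\frac{|\Delta(u)|}{u(\zeta/u)^\theta}=\Op(1).
\end{equation}
Define
\[
d:=\frac{e^{aD_0}-1}a,\quad\xi(u):=(1-au)\frac{1-e^{-a\Delta(u)}}a,\quad\omega:=\rho+d+\xi(\rho-),\quad\eta:=\frac d\omega .
\]
Then $V(u)=ae^{-aD_0}(u+d+\xi(u))$, which gives the exact identity
\begin{equation}\label{identity}
V(u)/V(\rho-)=(u+d+\xi(u))/\omega .
\end{equation}
Note that $\omega\toP1$ and $\eta=(1+\op(1))D_0$.

\begin{proposition}\label{P}
Let $\K\in\mathcal{K}_q$, where either $\theta<1$ and $0<q\le1$, or $\theta>1$ and $1\le q<\theta+1$. Put $w_n^2:=\int_\zeta^2u^{2q-2}du/r_n(u)$. Then, with $\eta^0:=1$,
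\begin{equation}\label{master}
I_n=\sum_{0\le j\le q}\eta^j\int_\zeta^1t^{-j}\K(t)\,dt+\frac{J_n}\omega+\Op\Big(\zeta^q\Big(1+\log\frac\zeta\eps\Big)\Big)+\op(w_n),
\end{equation}
where
\begin{equation}\label{J}
J_n:=\int_\zeta^1\Psi'(u)\Delta(u)\frac{du}u-\Psi(1)\Delta(1)=\int_{(\zeta,1]}h\,dB+h(\zeta)\Delta(\zeta).
\end{equation}
\end{proposition}

\begin{proof}
Extend $\Psi$ beyond $1$ by its tangent line. Then $|\Psi^{(j)}(s)|\lesssim\|\K\|_qs^{q-j}$ on $(0,3]$ for $j=0,1,2$. We have $h(1)=-\Psi(1)$ and $h'(s)=-\Psi'(s)/s$, and we extend $h$ by the latter equation. Integration by parts gives the second equality in \eqref{J}.

We shall need the bound
\begin{equation}\label{aux}
\int_\zeta^2u^{q-1}|\Delta(u)|\,du+\sup_{1/2\le u\le2}|\Delta(u)|=\Op(w_n+\zeta^q).
\end{equation}
If $\theta>1$, then $q\ge1$ and \eqref{bracket} gives $\EE(B(2)-B(u))^2\le4u^{2-2q}w_n^2$ for $u\geq\zeta$. This and Doob's inequality yield \eqref{aux}. If $\theta<1$, then $q\le1$, so $\int_\zeta^2du/r_n\lesssim w_n^2$. Doob's inequality and \eqref{weighted} give $\sup_{[\zeta,2]}|\Delta|=\Op(w_n+\zeta)$, and \eqref{aux} follows again.

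\emph{Step 1: a pathwise expansion.} All bounds in this step are uniform over $\|\K\|_q\le1$. By \eqref{weighted} there is a random $\ell\ge\zeta$, with $\ell=\Op(\zeta)$, such that
\begin{equation}\label{ell}
|d|\le\ell/4,\qquad|\xi(u)|\le2|\Delta(u)|\le\tfrac14u(\ell/u)^\theta\quad(\eps\le u\le2).
\end{equation}
The function \eqref{identity} is non-decreasing, vanishes for $u<u_1$ and is $\lesssim\ell$ at $u=\ell$. Since $\eps/u_1=\Op(1)$, the interval $(0,\ell)$ contributes $\Op(\zeta^q(1+\log(\zeta/\eps)))$ to $I_n$.

For $\ell\le u<\rho$, both $u+d$ and $u+d+\xi(u)$ lie in $[u/2,3u/2]$, and $|\xi(u)-\Delta(u)|\lesssim au|\Delta(u)|$. By Taylor's formula,
\[
\Psi\Big(\frac{u+d+\xi}\omega\Big)=\Psi\Big(\frac{u+d}\omega\Big)+\Psi'\Big(\frac u\omega\Big)\frac\Delta\omega+O\big(u^{q-2}|\xi|(|d|+|\xi|)+au^q|\Delta|\big).
\]
The first error term is $\lesssim u^q(\ell/u)^{\theta+\min(\theta,1)}$. As $q<\theta+\min(\theta,1)$, its integral against $du/u$ over $[\ell,\rho)$ is $\lesssim\ell^q$. The integral of the second is $\op(w_n+\zeta^q)$, by \eqref{aux} and $a\to0$. In the term containing $\Psi'$, lowering the limit of integration from $\ell$ to $\zeta$ costs $\Op(\zeta^q)$, by \eqref{ell}.

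In the leading term substitute $t=(u+d)/\omega$ and put $\ell':=(\ell+d)/\omega$. By \eqref{aux},
\begin{align*}
\int_\ell^\rho\Psi\Big(\frac{u+d}\omega\Big)\frac{du}u&=\int_{\ell'}^{1-\xi(\rho-)/\omega}\frac{\Psi(t)}{t-\eta}\,dt\\
&=\int_{\ell'}^1\frac{\K(t)}{1-\eta/t}\,dt-\frac{\Psi(1)\Delta(\rho-)}\omega+\op(w_n+\zeta^q).
\end{align*}
Here $|\eta|/t\le1/3$. Expand the geometric series up to the power $\lfloor q\rfloor$. The remainder is $\lesssim\int_{\ell'}^1t^{q-1}(\ell/t)^{\lfloor q\rfloor+1}dt\lesssim\ell^q$. In each retained term, replacing $\ell'$ by $\zeta$ costs $\Op(\zeta^q)$. This proves \eqref{master} with $J_n$ replaced by
\begin{equation}\label{Jprime}
J_n':=\int_\zeta^\rho\Psi'(u/\omega)\Delta(u)\frac{du}u-\Psi(1)\Delta(\rho-).
\end{equation}

\emph{Step 2: removal of $\rho$ and $\omega$.} Integration by parts gives
\[
J_n'=\int_{(\zeta,\rho)}h(u/\omega)\,dB(u)+h(\zeta/\omega)\Delta(\zeta)+\{h(1)-h(\rho/\omega)\}\Delta(\rho-),
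\]
the integral being a pathwise Stieltjes integral. The last term is $\op(w_n+\zeta^q)$. The middle one equals $h(\zeta)\Delta(\zeta)+\Op(\zeta^q)$.

Fix a small $\delta>0$ and suppose that $|\rho-1|<\delta$ and $|\omega-1|<\delta$. After integration by parts, the part of the integral between $1$ and $\rho$ is $\lesssim\sup_{|u-1|\le\delta}|B(u)-B(1-\delta)|$. The mean of this supremum is $\lesssim(\delta/k)^{1/2}\lesssim\delta^{1/2}w_n$, by Doob's inequality and Lemma \ref{L1}. Finally, $\Phi(v):=\int_{(\zeta,1]}h(u/v)\,dB(u)$ has derivative $v^{-1}\int_{(\zeta,1]}\Psi'(u/v)\,dB(u)$. So by \eqref{bracket},
\[
\EE\sup_{|v-1|\le\delta}|\Phi(v)-\Phi(1)|\le\int_{1-\delta}^{1+\delta}\EE|\Phi'(v)|\,dv\lesssim\delta w_n .
\]
As $\delta$ is arbitrary, $J_n'=J_n+\Op(\zeta^q)+\op(w_n)$.
\end{proof}

\subsection{Proof of Theorem \ref{T1}}\label{sub3}
Decrease $q$ so that $(\alpha/2,q]$ contains no integer. Take $\theta\in(\alpha/2,q)$ and choice (a). Proposition \ref{P} then applies. We have
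\begin{equation}\label{hbound}
|h(s)|\lesssim s^{q-1}.
\end{equation}
This is immediate if $q<1$. If $q>1$, then $\mu(1)=0$, so that $h(s)=-\int_0^s\K(t)\,dt/t-\K(s)$. Also $h\not\equiv0$, since otherwise $\Psi\equiv0$. By Lemma \ref{L1},
\begin{equation}\label{dom}
u^{2q-2}/r_n(u)\lesssim k^{-1}u^{2(q-\theta)-1},\qquad r_n(u)\lesssim k\qquad(0<u\le2).
\end{equation}
Hence $\sigma_n\asymp w_n\asymp k^{-1/2}$. Under \eqref{RV}, Lemma \ref{L1} and dominated convergence give $k\sigma_n^2\to\sigma_\K^2$. The conditions \eqref{cltcond} of Lemma \ref{L4} follow from \eqref{hbound}, \eqref{dom} and $\eps^q\le\zeta^q=o(k^{-1/2})$.

By admissibility, the sum in \eqref{master} equals
\[
1-\sum_{0\le j\le q}\eta^j\int_0^\zeta t^{-j}\K(t)\,dt=1+\Op(\zeta^q).
\]
Next, $\log(\zeta/\eps)\le\log k$, $\zeta^q\log k=o(k^{-1/2})$ and $h(\zeta)\Delta(\zeta)=\Op(\zeta^q)$. By \eqref{dom}, the variance of $\int_{(\eps,\zeta]}h\,dB$ is $o(1/k)$. Thus
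\[
I_n=1+\int_{(\eps,1]}h\,dB+\op(k^{-1/2}).
\]
Lemma \ref{L4} and \eqref{bias} give the stated expansion, and \eqref{var} follows.

It remains to treat $\widehat\sigma_n$. Put $\pi_i:=\sh_i-\sh_{i-1}$, fix $\delta\in(0,1)$ and split $\sum_{i\le k}h^2(\sh_i)\pi_i^2$ into three parts. Since $\pi_i\le\sh_i$ and $2q>1$, the terms with $u_i\le\ell$ contribute
\[
\lesssim\sum_{u_i\le\ell}\sh_i^{\,2q-1}\pi_i\lesssim\ell^{2q}=\op(1/k).
\]
For $u_i>\ell$ we have $\sh_i\asymp u_i$, by \eqref{identity} and \eqref{ell}. So by Lemma \ref{L2}(iv), the terms with $\ell<u_i\le\delta$ contribute $\lesssim\sum_{u_i\le\delta}u_i^{2q-2}r_n^{-2}(u_i)$, whose mean is $\lesssim\delta^{2(q-\theta)}/k$. By the same lemma and $\Pi(1)=k+\op(k)$, the remaining terms contribute $\sum_{\delta<u_i\le1}h^2(u_i)r_n^{-2}(u_i)+\op(1/k)$. This last sum has mean $\int_\delta^1h^2/r_n$ and variance $O(k^{-3})$. Letting $\delta\downarrow0$ and using $\gh\toP\gamma_1$, we obtain $\widehat\sigma_n^2=\sigma_n^2+\op(1/k)$.\qed

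\subsection{Proofs of Theorem \ref{T2} and Corollary \ref{C1}}
In view of \eqref{bias} we take $E_n:=\gamma_1(I_n-1)$. We use choice (b), so $\zeta=\eps$. In every case below $m\le q<m+1$. As $\mu(j)=0$ for $1\le j<m$, Proposition \ref{P} becomes
\begin{equation}\label{En}
E_n=\beta_nS_n^m+\gamma_1J_n/\omega+\Op(\eps^q)+\op(w_n),\qquad S_n:=\eta/\eps .
\end{equation}
If $\theta>1$, then $S_n=(1+\op(1))D(2)/\eps\toD S$ by Lemma \ref{L4}. If $\theta<1$, then $S_n=0$.

\emph{The case $\alpha>2m$.} Take $q=m$ under $[\mathbb{O}1]$, and $q\in(m,\alpha/2)$ close to $m$ under $[\mathbb{O}2]$. Take $\theta\in(q,\alpha/2)$. By Lemma \ref{L1},
\[
w_n^2\lesssim\int_\eps^2u^{2q-1}(\eps/u)^{2\theta}du\lesssim\eps^{2q}.
\]
The first formula in \eqref{J} and \eqref{weighted} give $J_n=\Op(\eps^q)$ in the same way. Now
\begin{equation}\label{beta}
\beta_n\sim\gamma_1\kappa\eps^m\log(1/\eps)\ \text{ under }[\mathbb{O}1],\qquad\beta_n\sim\gamma_1\mu(m)\eps^m\ \text{ under }[\mathbb{O}2].
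\end{equation}
In both cases $\eps^q=o(|\beta_n|)$, which proves (i).

\emph{The case $\alpha=2m$.} Take $\theta\in(m-1/2,m)$, so that $\theta>1$ exactly when $m\ge2$. It suffices to choose $q$, allowed in Proposition \ref{P}, such that
\begin{equation}\label{need}
w_n=O(\sigma_n),\qquad\eps^q=o(\sigma_n),\qquad\text{and \eqref{cltcond} holds}.
\end{equation}
Indeed, we then have $h(\eps)\Delta(\eps)=\op(\sigma_n)$, so \eqref{J} and \eqref{En} give
\[
E_n=\beta_nS_n^m+\gamma_1\int_{(\eps,1]}h\,dB+\op(\sigma_n),
\]
and Lemma \ref{L4} applies.

If $m\ge2$ and $[\mathbb{O}2]$ holds, take $q\in(m,m+1/2)$ with $\K\in\mathcal{K}_q$. Since $\mu(1)=0$, \eqref{hbound} holds. Also \eqref{dom} holds with any exponent in $(m,q)$ in place of $\theta$. As in Subsection \ref{sub3}, this gives \eqref{need} and $k\sigma_n^2\to\sigma_\K^2$.

In the other cases take $q=m$. As $s\downarrow0$,
\[
h(s)\sim\begin{cases}-\kappa m(m-1)^{-1}s^{m-1}&\text{if $m\ge2$ and $[\mathbb{O}1]$ holds},\\
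\mu(1)&\text{if $m=1$ and $[\mathbb{O}2]$ holds},\\
\kappa\log(1/s)&\text{if $m=1$ and $[\mathbb{O}1]$ holds}.\end{cases}
\]
Let $\bar h(s):=s^{m-1}$ in the first two cases and $\bar h(s):=1+\log(1/s)$ in the third. Then $|h|\lesssim\bar h$ on $(0,1]$ and $|h|\asymp\bar h$ near $0$. As $r_n$ is non-decreasing,
\[
\sigma_n^2\asymp\int_\eps^1\frac{\bar h^2(u)}{r_n(u)}\,du\gtrsim w_n^2 .
\]
Restricting the integral to $[u,2u]$, or to $[1/2,1]$ if $u>1/2$, gives the second condition in \eqref{cltcond}. For each fixed $y>1$, Lemma \ref{L1} gives
\[
\int_\eps^{y\eps}\frac{\bar h^2}{r_n}\sim\eps^2\bar h^2(\eps)\frac{\log y}{2m},\qquad\liminf_{n\to\infty}k\int_{1/y}^1\frac{\bar h^2}{r_n}\ge\frac{\log y}{2m}.
\]
Since $y$ is arbitrary, $\eps\bar h(\eps)=o(\sigma_n)$ and $k\sigma_n^2\to\infty$. The former yields the rest of \eqref{need}. Theorem \ref{T2} is proved.

In Corollary \ref{C1}, both tails are asymptotic to powers, so $f(t)\sim c't^{\alpha-1}$ as $t\downarrow0$. Hence $r_n(u)\sim\alpha ku^{\alpha-1}$ uniformly on $(0,2]$, and $\eps\sim k^{-1/\alpha}$. Sufficiency follows from Theorem \ref{T1}. In case (i), $\sqrt k|\beta_n|\to\infty$, so $\sqrt kE_n$ is not tight. It is not tight in case (ii) either. In case (iii) under $[\mathbb{O}1]$, every subsequential limit of $E_n/\max(\sigma_n,|\beta_n|)$ is non-degenerate, and tightness fails again. In case (iii) under $[\mathbb{O}2]$, $\sqrt kE_n\toD\sigma_\K Z+\gamma_1\mu(m)S^m$, which has an infinite second moment. This proves necessity. For a classical kernel $m=1$ and $\kappa=\K(0+)$. The two displayed limits follow from \eqref{beta} and, when $\alpha=2$, from
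\[
\sigma_n^2\sim\gamma_1^2\kappa^2\int_\eps^1\frac{\log^2u}{2ku}\,du\sim\frac{\gamma_1^2\kappa^2\log^3k}{48k}.
\]
\qed

\subsection{Proof of Theorem \ref{T3}}\label{sub5}
\emph{The lower bound.} We use the Hardy space argument familiar from the M\"untz--Sz\'asz theorem. Let $\mathcal{H}:=L^2((0,1),s^{1-\alpha}ds)$, so that $\sigma_\K^2=\gamma_1^2\|h\|^2/\alpha$. Substitute $s=e^{-x}$. By the Paley--Wiener theorem, the map $h\mapsto\widetilde h(z):=\int_0^1s^{-z}h(s)\,ds$ is an isometry of $\mathcal{H}$ onto the Hardy space of the half-plane $\operatorname{Re}z<\alpha/2$. In that space $|\phi(0)|^2\le\|\phi\|^2/\alpha$, by the Cauchy--Schwarz inequality, with equality for multiples of $1/(\alpha-z)$. If $\phi$ vanishes at a real point $j$, then division by the Blaschke factor $(j-z)/(\alpha-j-z)$ keeps it in the space and preserves its norm \citep[Chapter 8]{Hoffman}.

For an admissible kernel, Fubini's theorem and analytic continuation give
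\begin{equation}\label{mellin}
(1-z)\widetilde h(z)=z\mu(z).
\end{equation}
Therefore
\begin{equation}\label{constraints}
\widetilde h(0)=0,\qquad\widetilde h'(0)=1,\qquad\widetilde h(j)=0\quad(2\le j<\alpha/2).
\end{equation}
So we may write
\[
\widetilde h(z)=\phi(z)\frac z{\alpha-z}\prod_{2\le j<\alpha/2}\frac{j-z}{\alpha-j-z},\qquad\|\phi\|=\|h\|,\qquad\phi(0)=\alpha\prod_{2\le j<\alpha/2}\frac{\alpha-j}j .
\]
It follows that $\sigma_\K^2\ge\gamma_1^2\phi^2(0)=\sigma_*^2$. Equality holds for the function $h^*$ that corresponds to $\phi(z)=\alpha\phi(0)/(\alpha-z)$. By \eqref{mellin}, $h^*$ is the function $h$ of the kernel \eqref{mustar}. All poles of $\mu_\alpha^*$ exceed $\alpha/2$, so $\K_\alpha^*\in\mathcal{K}_q$ for some $q>\alpha/2$. Thus $\K_\alpha^*$ is admissible unless $\alpha\in\{4,6,\dots\}$.

\emph{Approximation by kernels of infinite order.} Let $\mathcal{C}:=C_c^\infty(0,1)$, which is dense in $\mathcal{H}$. If $\alpha\in\{4,6,\dots\}$, replace $\mathcal{C}$ by its subspace on which $\widetilde h(\alpha/2)=0$. This subspace is still dense, because $s^{\alpha/2-1}\notin\mathcal{H}$ and so the functional is unbounded. The left-hand sides in \eqref{constraints} define a bounded linear map of finite rank, whose range on $\mathcal{C}$ is the same as on $\mathcal{H}$. Hence approximations of $h^*$ from $\mathcal{C}$ can be corrected within a fixed finite-dimensional subspace of $\mathcal{C}$. This gives functions $h_0\in\mathcal{C}$ that satisfy \eqref{constraints} exactly and are arbitrarily close to $h^*$.

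Put $\K_0(s):=s^{-1}\int_0^sh_0-h_0(s)$. It belongs to $C_c^\infty(0,1)$, and $(s\K_0)'=-sh_0'$ shows that its function $h$ is $h_0$. By \eqref{mellin}, which now holds for all $z$, its transform satisfies $\mu_0(0)=1$ and $\mu_0(j)=0$ for $1\le j\le\alpha/2$. Extend $\K_0$ and $h_0$ by zero. For $0<b<1$ set
\[
P_b(x):=\prod_{j>\alpha/2}(1-b^jx)=\sum_{i\ge0}c_ix^i,\qquad\K_b(s):=\frac1{P_b(1)}\sum_{i\ge0}c_ib^{-i}\K_0(s/b^i).
\]
The function $P_b$ is entire, and $\|b^{-i}\K_0(\cdot/b^i)\|_q=b^{-iq}\|\K_0\|_q$. So $\K_b\in\mathcal{K}_q$ for every $q$. Its transform $\mu_0(z)P_b(b^{-z})/P_b(1)$ equals $1$ at $0$ and vanishes at all positive integers. Thus $\K_b$ has infinite order. The same computation, with $b=1/2$ and the product taken over $j\ge1$, justifies Remark \ref{R2}.

The function $h$ of $\K_b$ is $h_b=P_b(1)^{-1}\sum_ic_ib^{-i}h_0(\cdot/b^i)$, and $\|b^{-i}h_0(\cdot/b^i)\|=b^{-i\alpha/2}\|h_0\|$. Hence
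\[
\|P_b(1)h_b-h_0\|\le\|h_0\|\Big\{\prod_{j>\alpha/2}(1+b^{j-\alpha/2})-1\Big\}\to0\qquad\text{as }b\downarrow0 .
\]
Since $P_b(1)\to1$, both infima equal $\sigma_*^2$.

\emph{The data-driven kernel.} Let $\alpha\notin\{4,6,\dots\}$ and take $q,\theta,\zeta$ as in Subsection \ref{sub3}, with $q$ close to $\alpha/2$. For $\alpha'$ near $\alpha$, the index set in \eqref{mustar} does not change. So $\K^*_{\alpha'}-\K^*_\alpha$ has $\mu(j)=0$ for all integers $0\le j\le q$, and its norm in $\mathcal{K}_q$ tends to $0$ as $\alpha'\to\alpha$. By \eqref{weighted}, the quantity \eqref{Jprime} is $\Op(\zeta^\theta)=\Op(k^{-1/2})$ uniformly over $\|\K\|_q\le1$. Step 1 of the proof of Proposition \ref{P} and the bound following \eqref{bias} are uniform as well. As \eqref{est} is linear in $\K$,
\[
\big|\widehat\gamma_{1,\K^*_{\widehat\alpha}}-\widehat\gamma_{1,\K^*_\alpha}\big|\le\|\K^*_{\widehat\alpha}-\K^*_\alpha\|_q\,\Op(k^{-1/2}+|A_n|)=\op(k^{-1/2}).
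\]
Theorem \ref{T1} completes the proof.\qed

\section{\textbf{Appendix}}

\noindent Conditions \eqref{SO} and \eqref{DV} are in force, with the notation of Section \ref{sec4}.

\begin{lemma}\label{L1}
We have $r_n\ge1/\eps$ on $[\eps,2]$ and $r_n(2u)\lesssim r_n(u)$ for $0<u\le1$. For each $\theta>\alpha/2$,
\[
ku^{2\theta-1}\lesssim r_n(u)\lesssim k\quad(0<u\le2),\qquad k^{-1}\le\eps\lesssim k^{-1/(2\theta)} .
\]
Under \eqref{RV}, both $r_n(u)/k$ and $\eps r_n(\eps u)$ tend to $\alpha u^{\alpha-1}$ locally uniformly on $(0,\infty)$, and $ur_n(u)\gtrsim(u/\eps)^{2\theta}$ on $[\eps,2]$ for each $\theta<\alpha/2$.
\end{lemma}

\begin{proof}
Monotonicity and \eqref{scales} give $\eps r_n(\eps)\ge1$, $r_n(1)\ge k$ and $\eps k\ge1$. The function $f$ is the left-continuous version of $p^{-1}\Gb(\UF(1/t))$. By \eqref{DV} and Potter's inequalities for $\UF$ \citep[Proposition B.1.9]{dHF}, we have $f(st)\gtrsim s^{2\theta-1}f(t)$ for $\theta>\alpha/2$, $s\le1$ and small $t$. This gives the doubling bound and $r_n(u)\gtrsim u^{2\theta-1}r_n(1)$. Integrating the latter over $(0,1)$ and $(0,\eps)$ gives $r_n(1)\lesssim k$ and $k\eps^{2\theta}\lesssim1$. Under \eqref{RV}, $f$ is regularly varying at $0$ with index $\alpha-1$. Karamata's theorem then gives the two limits, and Potter's inequalities give the last bound.
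\end{proof}

\begin{lemma}\label{L2}
For each $\delta\in(0,1)$:
\begin{enumerate}
\item[(i)] $\PP(u_1\le\delta\eps)\le\delta$ and $\rho\toP1$;
\item[(ii)] $\sup_{\delta\eps\le u\le2}|R(u)/r_n(u)-1|\toP0$;
\item[(iii)] $D(\eps)=\Op(\eps)$, $\sup_{u\le2}|D(u)|\toP0$ and $\sup_{u\le2}|V(u)/a-u|\toP0$;
\item[(iv)] $\sh_i-u_i\toP0$ and $(\sh_i-\sh_{i-1})r_n(u_i)\toP1$, uniformly in $1\le i\le k$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\EE\Pi(u)$ is convex and vanishes at $0$. So $\EE\Pi(\delta\eps)\le\delta$, $\EE\Pi(1-\delta)\le(1-\delta)k$ and $\EE\Pi(1+\delta)\ge(1+\delta)k$. The inequalities of Markov and Chebyshev give (i).

For (ii) we use two facts on the uniform empirical df $H_n$ \citep[see][]{Wellner}: $\sup_tH_n(t)/t=\Op(1)$, and $\sup_{t\ge t_n}|H_n(t)/t-1|\toP0$ if $nt_n\to\infty$. Write $R(u)/a=Q(u)-\Pi(u-)$, where $Q(u):=\#\{i:L_i<au\}$. Then
\[
\EE Q(u)=(1-au)r_n(u)/a+\EE\Pi(u)=(1+O(a))r_n(u)/a,
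\]
and this tends to infinity at $u=\delta\eps$, by Lemma \ref{L1}. By the quantile transformation, $aQ/r_n\toP1$ and $a\Pi/r_n=\Op(a)$, uniformly on $[\delta\eps,2]$. This proves (ii).

By (i), (ii) and $\EE\Pi(\eps)=1$, we have $\int_{(0,\eps]}d\Pi/R=\Op(\eps)$, so $\sup_{u\le\eps}|D(u)|=\Op(\eps)$. Doob's inequality and \eqref{bracket} give $\EE\sup B^2\lesssim\eps$. This proves (iii). Part (iv) follows from (i)--(iii) and the identity $\sh_i-\sh_{i-1}=(1-V(u_i-))(1-e^{-a/R(u_i)})/V(\rho-)$.
\end{proof}

\begin{lemma}\label{L3}
The bounds \eqref{weighted} hold under either choice (a) or (b).
\end{lemma}

\begin{proof}
For $y_j:=2^j\eps<2$, $j\ge0$, let $O_j$ be the supremum of $|B(u)-B(y_j)|$ over $y_j\le u\le\min(2y_j,2)$. By Doob's inequality, $\EE O_j\lesssim(y_j/r_n(y_j))^{1/2}$. Apply Lemma \ref{L1} with an exponent $\theta'$ strictly between $\theta$ and $\alpha/2$. It shows that $\EE O_j/(\zeta^\theta y_j^{1-\theta})$ is $\lesssim y_j^{\theta-\theta'}$ in case (a), and $\lesssim2^{-j(\theta'-\theta)}$ in case (b). Hence
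\[
W:=\sum_jO_j/(\zeta^\theta y_j^{1-\theta})=\Op(1).
\]
If $\theta<1$, summing over $y_j\le u$ gives $|B(u)|\lesssim W\zeta^\theta u^{1-\theta}$. Moreover $D(\eps)=\Op(\eps)$ and $\eps\le\zeta^\theta u^{1-\theta}$. If $\theta>1$, summing over $y_j\ge u/2$ gives $|B(u)-B(2)|\lesssim W\zeta^\theta u^{1-\theta}$. In this case $D(2)=D(\eps)+B(\zeta)+(B(2)-B(\zeta))=\Op(\zeta)$, because $\EE B^2(\zeta)\le4\zeta\eps$.
\end{proof}

\begin{lemma}\label{L4}
{\rm(i)} If \eqref{RV} holds and $\alpha>2$, then $D(2)/\eps\toD S$.

\noindent{\rm(ii)} Suppose that, for every $y>1$,
\begin{equation}\label{cltcond}
\eps\sup_{\eps\le u\le y\eps}|h(u)|=o(\sigma_n),\qquad\sup_{\eps\le u\le1}\frac{uh^2(u)}{r_n(u)}=O(\sigma_n^2).
\end{equation}
Then $\gamma_1\sigma_n^{-1}\int_{(\eps,1]}h\,dB\toD\mathcal{N}(0,1)$.

\noindent{\rm(iii)} Under both sets of assumptions, the convergence is joint and the limits are independent.
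\end{lemma}

\begin{proof}
(i) The $u_i/\eps$ form a binomial point process with intensity $\eps r_n(\eps u)\to\alpha u^{\alpha-1}$. On bounded intervals it converges in law to the process $(\Gamma_i^{1/\alpha})$. By Lemma \ref{L2}(i)--(ii), for fixed $y>1$,
\[
\frac{D(y\eps)}\eps=\sum_{u_i\le y\eps}\frac1{\eps R(u_i)}-y+o(1)\toD S(y).
\]
For $1<\theta<\alpha/2$, \eqref{bracket} and Lemma \ref{L1} give
\begin{equation}\label{tail}
\eps^{-2}\EE(B(2)-B(y\eps))^2\lesssim y^{2-2\theta}.
\end{equation}
Letting $y\to\infty$ proves (i).

(ii) We use Rebolledo's theorem \citep[Theorem II.5.1]{ABGK} in the following form. If the terminal predictable variations of a sequence of square-integrable martingales started at $0$ tend to $1$ in probability, and their jumps are bounded by constants tending to $0$, then their terminal values are asymptotically standard normal. The first condition holds by \eqref{bracket} and Lemma \ref{L2}(ii). The jumps are $\lesssim\sup_{[\eps,1]}|h|/(\sigma_nr_n)$. On $[\eps,y\eps]$ this ratio tends to $0$, since $r_n\ge1/\eps$. On $[y\eps,1]$ its square is $\lesssim1/(ur_n(u))\le1/y$. As $y$ is arbitrary, the second condition holds too.

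(iii) Fix $y>1$. By \eqref{cltcond}, $\int_\eps^{y\eps}h^2/r_n=o(\sigma_n^2)$, so we may start the stochastic integral at $y\eps$. Condition on events in $\mathcal{F}_{y\eps}$ whose probabilities stay away from $0$. This preserves the martingale property after $y\eps$, the predictable variation and convergence in probability, so (ii) remains true. Taking the events $\{D(y\eps)\le x\eps\}$ shows that the normalized integral and $D(y\eps)/\eps$ converge jointly to independent limits. Now let $y\to\infty$ and use \eqref{tail}.
\end{proof}

\begin{lemma}\label{L5}
Assume \eqref{RV}, let $\K$ be classical, and let
\[
\widetilde\gamma:=\Big(\sum_{i=1}^ka_n^{(i)}\Big)^{-1}\sum_{i=1}^ka_n^{(i)}\Psi'(\sh_{i-1})\log\frac{X_{n-i+1:n}}{X_{n-k:n}},\qquad a_n^{(i)}:=\frac{\mathbf{F}_n(X_{n-i+1:n})}{C_n(X_{n-i+1:n})},
\]
be the computing formula of \cite{BMNb}. Then $\widetilde\gamma-\gh$ is $\Op(1/k)$ if $\alpha<2$ and $\Op(\eps^{3/2})$ if $\alpha\ge2$. Hence the limit laws of Section \ref{sec2} for classical kernels hold for $\widetilde\gamma$ too.
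\end{lemma}

\begin{proof}
With $\pi_i=\sh_i-\sh_{i-1}$, Lemma \ref{L2} gives, uniformly in $i\le k$,
\[
\frac{a_n^{(i)}}{n\Fb_n(X_{n-k:n})}=\pi_i\{1+O(a/R(u_i))\}=\pi_i+\Op(\pi_i^2).
\]
Also $\Psi(\sh_i)-\Psi(\sh_{i-1})=\pi_i\Psi'(\sh_{i-1})+O(\pi_i^2)$, $\sum\pi_i=1$ and $\gh=\Op(1)$. By \eqref{logs}, the difference is therefore $\Op(\sum_{i\le k}\pi_i^2(1+|\log u_i|))$. By Lemma \ref{L2}, outside an event of probability $\delta+o(1)$ this sum is bounded by a multiple of a rv with mean $\int_{\delta\eps}^2(1+|\log u|)\,du/r_n(u)$. Now apply Lemma \ref{L1}, with $\theta\in(\alpha/2,1)$ if $\alpha<2$ and with $\theta=3/4$ otherwise.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Andersen et al.(1993)]{ABGK} Andersen, P.K., Borgan, \O., Gill, R.D. and Keiding, N. (1993). \emph{Statistical Models Based on Counting Processes}. Springer.
\bibitem[Benchaira et al.(2015)]{BMN15} Benchaira, S., Meraghni, D. and Necir, A. (2015). On the estimation of the extreme value index for randomly right-truncated data and application. arXiv:1502.08012.
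\bibitem[Benchaira et al.(2016a)]{BMNa} Benchaira, S., Meraghni, D. and Necir, A. (2016a). Tail product-limit process for truncated data with application to extreme value index estimation. \emph{Extremes} 19, 219--251.
\bibitem[Benchaira et al.(2016b)]{BMNb} Benchaira, S., Meraghni, D. and Necir, A. (2016b). Kernel estimation of the tail index of a right-truncated Pareto-type distribution. \emph{Statist. Probab. Lett.} 119, 186--193. arXiv:1512.00425.
\bibitem[Cs\"org\H{o} et al.(1985)]{CDM} Cs\"org\H{o}, S., Deheuvels, P. and Mason, D. (1985). Kernel estimates of the tail index of a distribution. \emph{Ann. Statist.} 13, 1050--1077.
\bibitem[Gardes and Stupfler(2015)]{GS} Gardes, L. and Stupfler, G. (2015). Estimating extreme quantiles under random truncation. \emph{TEST} 24, 207--227.
\bibitem[de Haan and Ferreira(2006)]{dHF} de Haan, L. and Ferreira, A. (2006). \emph{Extreme Value Theory: An Introduction}. Springer.
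\bibitem[Haouas et al.(2016a)]{HNMB} Haouas, N., Necir, A., Meraghni, D. and Brahimi, B. (2016a). A Lynden-Bell integral estimator for the tail index of right-truncated data with a random threshold. arXiv:1611.05147.
\bibitem[Haouas et al.(2016b)]{HNB} Haouas, N., Necir, A. and Brahimi, B. (2016b). Estimating the second-order parameter of regular variation and bias reduction in tail index estimation under random truncation. arXiv:1610.00094.
\bibitem[Hoffman(1962)]{Hoffman} Hoffman, K. (1962). \emph{Banach Spaces of Analytic Functions}. Prentice-Hall.
\bibitem[Keiding and Gill(1990)]{KG} Keiding, N. and Gill, R.D. (1990). Random truncation models and Markov processes. \emph{Ann. Statist.} 18, 582--602.
\bibitem[LePage et al.(1981)]{LWZ} LePage, R., Woodroofe, M. and Zinn, J. (1981). Convergence to a stable distribution via order statistics. \emph{Ann. Probab.} 9, 624--632.
\bibitem[Mancer et al.(2023)]{MNB} Mancer, S., Necir, A. and Benchaira, S. (2023). Bias reduction in kernel tail index estimation for randomly truncated Pareto-type data. \emph{Sankhy\=a A} 85.
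\bibitem[Mason(1982)]{Mason} Mason, D.M. (1982). Laws of large numbers for sums of extreme values. \emph{Ann. Probab.} 10, 754--764.
\bibitem[Necir et al.(2026)]{NGM} Necir, A., Guesmia, N.E. and Meraghni, D. (2026). Weighted and truncated tail index estimation under random censoring: a unified full-range framework. arXiv:2605.13650.
\bibitem[Seeley(1964)]{Seeley} Seeley, R.T. (1964). Extension of $C^\infty$ functions defined in a half space. \emph{Proc. Amer. Math. Soc.} 15, 625--626.
\bibitem[Wellner(1978)]{Wellner} Wellner, J.A. (1978). Limit theorems for the ratio of the empirical distribution function to the true distribution function. \emph{Z. Wahrsch. Verw. Gebiete} 45, 73--88.
\bibitem[Woodroofe(1985)]{W85} Woodroofe, M. (1985). Estimating a distribution function with truncated data. \emph{Ann. Statist.} 13, 163--177.
\bibitem[Worms and Worms(2016)]{WW} Worms, J. and Worms, R. (2016). A Lynden-Bell integral estimator for extremes of randomly truncated data. \emph{Statist. Probab. Lett.} 109, 106--117. arXiv:1507.04189.
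\end{thebibliography}

\end{document}
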